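\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(A\arabic{assumption})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\bf A short proof of the phase transition for the Spearman correlation matrix in high dimensional factor modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

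\begin{abstract}
Qiu, Li and Yao found a phase transition for the leading eigenvalues of the Spearman correlation matrix in a factor model with weak loadings and heavy tails. We give a short proof of their theorem. Its main step is an elementary bound: in spectral norm, the rank matrix of the data is close to the rank matrix of the errors plus a function of the factors alone. No Hoeffding decomposition, Gaussian replacement or theorem on spiked models is used. The proof needs no moment condition, so it also covers Cauchy factors, for which the spikes diverge.
\end{abstract}

\section{Introduction}

Rank correlations offer a way to look for common factors in data that may have no moments. We work with the model
\begin{equation}\label{eq:model}
y_i=Bf_i+\Psi e_i,\qquad i\in[n]:=\{1,\dots,n\},
\end{equation}
with observations $y_i\in\R^p$, factors $f_i\in\R^K$, errors $e_i\in\R^p$, a loading matrix $B$ and a diagonal matrix $\Psi$. The question is which factors produce an outlying eigenvalue of the Spearman correlation matrix when $p$ is proportional to $n$, and where that eigenvalue lies. The answer is the phase-transition theorem of \citet[Theorem 2.5]{QLY}, on which their estimator of the number of factors is built. Our aim is to prove this theorem simply.

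Two lines of earlier work are relevant. The first concerns Spearman matrices. For independent coordinates, \citet{BZ} obtained the Mar\v{c}enko--Pastur law and \citet{Bao} the Tracy--Widom law. For dependent coordinates, \citet{WW} and \citet{Bou} determined the limiting spectrum, the latter by conditioning on a latent variable. The second line concerns low-rank signals in noise. \citet{BBP} and \citet{BaS} established the phase transition for spiked covariance matrices, and \citet{BGN} treated additive perturbations of rectangular matrices. \citet{Fel} and \citet{Gui} showed that an entrywise function of signal plus noise is again close to a matrix of signal-plus-noise form. These last two papers are the closest to ours in strategy. They do not cover ranks, since a rank depends on a whole column.

The only proof of the phase transition for \eqref{eq:model} that we know is that of \citet{QLY}. It replaces the Spearman matrix by the leading term of its Hoeffding decomposition and computes the population matrix from Grothendieck's identity. It then estimates mixed moments and quadratic forms of the resulting dependent vectors, and proves a universality lemma that replaces them by Gaussian vectors. The conclusion is drawn from the theory of \citet{BY}.

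We make two contributions. First, we replace this chain by a direct comparison between the ranks of the data and the ranks of the errors. Given the factors, the difference of the two rank matrices is an average, over matchings of $[n]$, of arrays of independent variables that are rarely nonzero. A net argument then shows that the difference is close to its mean. Averaging over matchings is a device of \citet[Section 5]{Hoe}, which \citet{WZ} and \citet{HL} applied to Kendall's tau matrix. From random matrix theory we quote only the limiting spectrum and the norm of a matrix with bounded i.i.d.\ entries. Second, we treat diverging spikes. The statement of \citet{QLY} allows $t(2)$ and Cauchy factors, but the constant $\gamma$ in their Lemma 2.3 is then infinite. One further lemma covers this case, and a reader interested only in finite $\gamma$ can skip it.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The $j$-th largest eigenvalue and singular value are $\lambda_j(\cdot)$ and $s_j(\cdot)$. ESD and LSD stand for empirical and limiting spectral distribution. Scalar functions act on vectors entrywise, and $\sign(0)=0$. Constants $C>0$ do not depend on $n$ and need not be the same at each occurrence.

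Section \ref{sec:main} states the theorem and the two approximations behind it, and examines the consequences for estimating the number of factors. Section \ref{sec:disc} discusses what remains open. All proofs are in Section \ref{sec:proofs}.

\section{Main results}\label{sec:main}

\subsection{Spearman correlation matrix}

Let $r_{ij}$ be the rank of $y_{ij}$ among $y_{1j},\dots,y_{nj}$. Our assumptions exclude ties almost surely. For $n\ge2$ put $a_n=\sqrt{3/(n^2-1)}$, so that $na_n\le2$ and $na_n\to\sqrt3$. The $n\times p$ normalized rank matrix and the Spearman correlation matrix are
\begin{equation}\label{eq:R}
R_{ij}=a_n(2r_{ij}-n-1)=a_n\sum_{\ell=1}^n\sign(y_{ij}-y_{\ell j}),\qquad \rho_n=\frac1nR^\top R .
\end{equation}
We denote by $R^0$ the normalized rank matrix of the errors $(e_{ij})$. The population Spearman matrix is
\[
\Sigma_\rho=3\,\E AA^\top,\qquad A=\E\{\sign(y_1-y_2)\mid y_1\}.
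\]
Each coordinate of $A$ is uniform on $(-1,1)$, so $\Sigma_\rho$ has unit diagonal.

\subsection{Phase transition theory}

The number $K$ is fixed, and the assumptions are those of \citet{QLY}.

\begin{assumption}\label{A1}
$p/n\to c\in(0,\infty)$.
\end{assumption}
\begin{assumption}
The factors $f_1,f_2,\dots$ are i.i.d.\ copies of $f=\sqrt{w_f}\,x$. Independently of them, the $e_{ij}$ are i.i.d.\ copies of $e=\sqrt{w_e}\,z$. Here $x\sim\mathcal N(0,I_K)$, $z\sim\mathcal N(0,1)$, $w_f>0$ and $w_e>0$ are independent.
\end{assumption}
\begin{assumption}
$B^\top B=I_K$ and $\max_{j,k}|B_{jk}|=O(p^{-1/2})$.
\end{assumption}
\begin{assumption}\label{A4}
The diagonal entries of $\Psi$ are of order one: $C^{-1}\le|\Psi_{jj}|\le C$.
\end{assumption}

Two conventions have been made explicit. ``Of order one'' is two-sided, as it must be in \citet{QLY}, who invert $\Psi$ and bound $\Sigma_\rho$ from below. Almost sure limits refer to a single infinite sequence of factors, while $B$, $\Psi$ and the error array may change with $n$. Assumptions \ref{A1}--\ref{A4} are in force throughout.

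Absorb the signs of $\Psi$ into the errors. Dividing a column by a positive number does not change its ranks, so we may assume that $y_i=\Lambda f_i+e_i$, where $\Lambda=\Psi^{-1}B$ has rows $\beta_j^\top$. For some constant $L\ge1$,
\begin{equation}\label{eq:L}
\max_j|\beta_j|\le L/\sqrt n,\qquad |v|/L\le|\Lambda v|\le L|v|\quad(v\in\R^K).
\end{equation}
Let primes denote independent copies, and let $\Phi$ be the standard normal distribution function. The effect of a shift on a comparison of two errors is
\begin{equation}\label{eq:g}
g(t)=\E\sign(t+e-e')=\E\,g_0\big(t/\sqrt{w_e+w_e'}\big),\qquad g_0=2\Phi-1 .
\end{equation}
This function is odd, continuous and strictly increasing. On $[0,\infty)$ it equals $\Prob(|e-e'|\le t)$ and is concave. Hence
\begin{equation}\label{eq:concave}
\min(a,1)\,g(t)\le g(at)\le\max(a,1)\,g(t)\qquad(a,t\ge0),
\end{equation}
and, as $t\downarrow0$, the ratio $g(t)/t$ increases to $\kappa=\sqrt{2/\pi}\,\E(w_e+w_e')^{-1/2}$. The constant in Lemma 2.3 of \citet{QLY} is
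\[
\gamma=3\kappa^2\,\E w_f\in(0,\infty].
\]
Let $M$ be the conditional expectation of $R$ given the factors, with rows $M_i^\top$. These rows and their population counterparts are
\[
M_i=a_n\sum_{\ell=1}^ng\big(\Lambda(f_i-f_\ell)\big),\qquad
h(x)=\E\,g\big(\Lambda(x-f')\big),\qquad S=3\,\E\,h(f)h(f)^\top .
\]
The first lemma is the key step.

\begin{lemma}[Coupling of ranks]\label{lem:coupling}
Almost surely $\|R-R^0-M\|=O(\sqrt n)$. If $\E w_f<\infty$, then almost surely $\|R-R^0-M\|=o(\sqrt n)$.
\end{lemma}

The matrices $R^0$ and $M$ are independent. When $\gamma$ is finite, linearizing $g$ at zero shows that $M$ is nearly of rank $K$.

\begin{lemma}[Finite-rank structure]\label{lem:linear}
We have $\|\Sigma_\rho-I_p-S\|\to0$ and $\tr S=o(p)$. If $\gamma<\infty$, let $U$ be the $n\times K$ matrix with rows $f_i^\top/\sqrt{n\E w_f}$ and let $V=\sqrt\gamma\,\Lambda$. Then $\|S-VV^\top\|\to0$, and almost surely $\|M/\sqrt n-UV^\top\|\to0$.
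\end{lemma}

Write $\alpha_j=\lambda_j(\Sigma_\rho)$, which depends on $n$. Let $F_c$ be the Mar\v{c}enko--Pastur law with ratio $c$. Its right endpoint is $\lambda_+=(1+\sqrt c)^2$.

\begin{theorem}[Phase transition]\label{thm:main}
The ESD of $\Sigma_\rho$ tends to $H=\delta_1$, and the LSD of $\rho_n$ is almost surely $F_c$. Put
\[
\psi(\alpha)=\alpha+c\int\frac{t\alpha}{\alpha-t}\,dH(t)=\alpha+\frac{c\alpha}{\alpha-1},\qquad
\varphi(\alpha)=\psi\big(\max\{\alpha,1+\sqrt c\}\big).
\]
For every $j\in[K]$ we have $\liminf\alpha_j>1$ and
\begin{equation}\label{eq:main}
\lambda_j(\rho_n)/\varphi(\alpha_j)\to1\quad\text{almost surely}.
\end{equation}
Since $\psi'(\alpha)=1-c/(\alpha-1)^2$, this says the following.
\begin{description}
\item[(a)] If $\psi'(\alpha_j)>0$, then $\lambda_j(\rho_n)/\psi(\alpha_j)\to1$ almost surely, and $\psi(\alpha_j)>\lambda_+$.
\item[(b)] If $\psi'(\alpha_j)\le0$, then $\lambda_j(\rho_n)\to\lambda_+$ almost surely.
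\end{description}
If $\gamma<\infty$, the $\alpha_j$ are bounded and $\lambda_j(\rho_n)-\varphi(\alpha_j)\to0$ almost surely for every fixed $j\ge1$. If $\gamma=\infty$, then $\alpha_K\to\infty$.
\end{theorem}

\begin{remark}
Parts (a) and (b) are Theorem 2.5 of \citet{QLY}, whose hypothesis that $H$ exists turns out to be automatic. The spikes need not converge, be distinct, or stay away from the threshold. When $\gamma=\infty$ the target $\psi(\alpha_j)$ itself diverges, and convergence to it is understood as a ratio, as is usual for diverging spikes.
\end{remark}

\subsection{Estimation of the number of factors}\label{sec:est}

Let $K_0=\#\{j\in[K]:\psi'(\alpha_j)>0\}$. For $\eta\ge0$ and a fixed $K_{\max}$, set
\[
\widehat m_j(\eta)=\frac1{p-j}\sum_{\ell>j}\frac1{\{\lambda_j(\rho_n)-\lambda_\ell(\rho_n)\}^2+\eta},\qquad
\widehat K(\eta)=\argmax_{1\le j\le K_{\max}}\frac{\widehat m_{j+1}(\eta)}{\widehat m_j(\eta)} .
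\]
The estimator of \citet{QLY} is $\widehat K(0)$. Their Theorem 2.8 asserts its consistency under \ref{A1}--\ref{A4}. It is deduced from the phase transition and from a claim about eigenvalue spacings at the edge, for which results on independent coordinates are cited. That theorem does not hold in the stated generality, even when $K_0\ge1$. Part (a) below is a counterexample, and parts (b) and (c) record what the phase transition does imply.

\begin{proposition}\label{prop:est}
\begin{description}
\item[(a)] Let $K=1$, $p=2n$ and $\Psi=I_p$, with standard Cauchy factors and errors. Let $n$ entries of $B$ equal $3/(5\sqrt n)$ and the others $4/(5\sqrt n)$. If $K_{\max}\ge2$, then almost surely $\widehat K(0)\ne K_0=1$ for all large $n$.
\item[(b)] Suppose that $\gamma<\infty$, that $\alpha_1,\dots,\alpha_K$ have limits different from $1+\sqrt c$, and that $1\le K_0\le K_{\max}$. For every sufficiently small fixed $\eta>0$, almost surely $\widehat K(\eta)=K_0$ for all large $n$.
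\item[(c)] If moreover the first $K_0$ limits are distinct, then almost surely $\widehat K(0)\ge K_0$ for all large $n$. Also $\Prob\{\widehat K(0)=K_0\}\to1$, provided that $\widehat m_{j+1}(0)/\widehat m_j(0)=O_P(1)$ for $K_0<j\le K_{\max}$.
\end{description}
\end{proposition}

\section{Discussions}\label{sec:disc}

For finite $\gamma$, ranking turns \eqref{eq:model} into an additive model with bounded noise $R^0$ and signal $\sqrt3\kappa\Lambda f_i$. This explains why the classical threshold appears, however heavy the tails of the errors are. Heavy-tailed factors act differently. Very large factor values leave the linear range of $g$, and a single factor can then produce several diverging eigenvalues, as in Proposition \ref{prop:est}(a).

The proviso in Proposition \ref{prop:est}(c) is the spacing claim of \citet{QLY}, and we do not prove it. It plays no part in Theorem \ref{thm:main}. The edge universality theorem of \citet{MFM} may be a starting point, although it requires a common covariance matrix, which the columns of $R$ need not have given the factors.

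\section{Proof of Theorem \ref{thm:main} and Proposition \ref{prop:est}}\label{sec:proofs}

\subsection{Proof of Lemmas \ref{lem:coupling} and \ref{lem:linear}}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
Condition on all the factors, and put $t_{i\ell j}=\beta_j^\top(f_i-f_\ell)$. By \eqref{eq:R}, the matrix $D=R-R^0-M$ has entries $a_n\sum_\ell d_{i\ell j}$, where
\[
d_{i\ell j}=\sign(t_{i\ell j}+e_{ij}-e_{\ell j})-\sign(e_{ij}-e_{\ell j})-g(t_{i\ell j})=-d_{\ell ij}.
\]
Each $d=d_{i\ell j}$ is centered and takes values in an interval of length $2$. By Hoeffding's lemma,
\begin{equation}\label{eq:subg}
\E\exp(td)\le\exp(\eps^2t^2)\qquad(t\in\R)
\end{equation}
holds with $\eps=1$.

If $\E w_f<\infty$, then \eqref{eq:subg} holds with any fixed $\eps>0$ once $n$ is large. Indeed, $\max_{i\le n}|f_i|=o(\sqrt n)$ almost surely, so $g_n^*:=\max g(|t_{i\ell j}|)\to0$ by \eqref{eq:L}. The two signs differ with probability $g(|t_{i\ell j}|)/2$, so $\E d^2\le2g_n^*$. For $|t|\ge2/\eps^2$ we have $td\le2|t|\le\eps^2t^2$. For $|t|\le2/\eps^2$, Taylor's formula gives $\E\exp(td)\le1+t^2g_n^*\exp(4/\eps^2)$, which is at most $1+\eps^2t^2$ for large $n$.

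Now assume \eqref{eq:subg}, and fix unit vectors $u\in\R^n$ and $v\in\R^p$. Group the pairs $i<\ell$ by the value of $i+\ell$ modulo $n$:
\[
u^\top Dv=\frac1n\sum_{k=1}^nT_k,\qquad
T_k=na_n\sum_{\substack{i<\ell\\ i+\ell\equiv k}}\ \sum_{j=1}^p(u_i-u_\ell)v_j\,d_{i\ell j}.
\]
The pairs in one group are disjoint. Hence the summands of $T_k$ are independent, and the squares of their coefficients add up to at most $2(na_n)^2\le8$. By convexity of the exponential,
\[
\E\exp(t\,u^\top Dv)\le\frac1n\sum_k\E\exp(tT_k)\le\exp(8\eps^2t^2).
\]
Thus $\Prob(u^\top Dv>x)\le\exp\{-x^2/(32\eps^2)\}$ for $x>0$. The two unit spheres have $1/4$-nets with at most $9^n$ and $9^p$ points, and $\|D\|$ is at most twice the maximum of $u^\top Dv$ over these nets. Taking $x=10\eps\sqrt{n+p}$, we get
\[
\Prob\big(\|D\|>20\eps\sqrt{n+p}\big)\le9^{n+p}\exp\{-3(n+p)\}\le2^{-(n+p)}.
\]
The Borel--Cantelli lemma gives both assertions.
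\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Given $f_1$, the coordinates of $A$ are independent with mean vector $h(f_1)$. So $\Sigma_\rho$ and $S$ agree off the diagonal. Moreover $\max_jS_{jj}\le3\,\E g(L|f-f'|/\sqrt n)^2\to0$ by dominated convergence. This proves the first two claims.

Let $\gamma<\infty$, so that $\kappa$ and $\E|f|^2$ are finite. The function $\omega(t)=\kappa-g(t)/t$ is nondecreasing and bounded on $(0,\infty)$, with $\omega(0+)=0$. By \eqref{eq:L}, the remainder $\zeta_n(x)=g(\Lambda x)-\kappa\Lambda x$ satisfies
\begin{equation}\label{eq:rem}
|\zeta_n(x)|\le L|x|\,\omega(L|x|/\sqrt n).
\end{equation}
Dominated convergence gives $\E|h(f)-\kappa\Lambda f|^2\le\E|\zeta_n(f-f')|^2\to0$. Since $3\kappa^2\,\E\Lambda ff^\top\Lambda^\top=VV^\top$, the Cauchy--Schwarz inequality yields $\|S-VV^\top\|\to0$.

With $\bar f$ the sample mean of the factors,
\[
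M_i=na_n\kappa\Lambda(f_i-\bar f)+a_n\sum_\ell\zeta_n(f_i-f_\ell),
\]
while the $i$-th row of $\sqrt n\,UV^\top$ is $(\sqrt3\kappa\Lambda f_i)^\top$. The strong law gives $\bar f\to0$ and $n^{-1}\sum_i|f_i|^2=O(1)$. Therefore, almost surely, for any fixed $T$,
\[
\|M/\sqrt n-UV^\top\|_F^2\le o(1)+\frac C{n^2}\sum_{i,\ell}|\zeta_n(f_i-f_\ell)|^2
\le o(1)+\frac Cn\sum_i|f_i|^2\ind\{|f_i|>T\}.
\]
The last step applies \eqref{eq:rem} separately to the pairs with $|f_i|,|f_\ell|\le T$ and to the others, and $C$ does not depend on $T$. Let $n\to\infty$ and then $T\to\infty$.
\end{proof}

\subsection{Some technical lemmas}

We use three standard facts.
\begin{description}
\item[(F1)] Let $X$ be $n\times p$ with i.i.d.\ entries from a fixed bounded law with mean $0$ and variance $1$. The ESD of $X^\top X/n$ tends almost surely to $F_c$, and $\Prob(\|X\|>t\sqrt n)=O(n^{-k})$ for all $t>1+\sqrt c$ and all $k$ \citep[Chapters 3 and 5]{BS}. For $x>\lambda_+$,
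\[
m(x):=\int\frac{dF_c(t)}{t-x}=\frac{1-c-x+\sqrt{(x-1-c)^2-4c}}{2cx}.
\]
\item[(F2)] The empirical distribution function of $n$ i.i.d.\ variables is uniformly within $t$ of the true one, except with probability at most $2\exp(-2nt^2)$ \citep{Mas}.
\item[(F3)] Let $q$ have $O(n)$ independent centered coordinates bounded by $C/\sqrt n$, and let $G$ be a fixed matrix with $\|G\|\le C$. Then $\Prob(|q^\top Gq-\E q^\top Gq|>t)\le2\exp(-nt^2/C')$ for $0<t\le1$, where $C'$ depends only on these bounds. This is a case of the Hanson--Wright inequality \citep{RV}.
\end{description}

\begin{lemma}[Bulk spectrum]\label{lem:bulk}
Let $Z=R^0/\sqrt n$. Almost surely, the ESDs of $\rho_n$ and $Z^\top Z$ tend to $F_c$, and $\limsup\|Z\|\le1+\sqrt c$.
\end{lemma}

\begin{proof}
As in \citet{WW} and \citet{Bou}, we compare ranks with uniform scores. Let $F_e$ be the distribution function of $e$, and put $X_{ij}=\sqrt3\{2F_e(e_{ij})-1\}$, so that (F1) applies to $X$. By (F2), the empirical distribution functions $\widehat F_j$ of the columns of errors satisfy $\max_j\sup|\widehat F_j-F_e|\to0$ almost surely.

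Almost surely, all but $o(n)$ indices $i\le n$ have $|f_i|\le n^{1/4}$. For these $i$ we have $|y_{ij}-e_{ij}|\le Ln^{-1/4}$, and hence
\[
\widehat F_j(e_{ij}-2Ln^{-1/4})-o(1)\le r_{ij}/n\le\widehat F_j(e_{ij}+2Ln^{-1/4})+o(1).
\]
As $F_e$ is uniformly continuous, $R_{ij}-X_{ij}\to0$ uniformly over these $i$ and all $j$. All entries are bounded, so $\|R-X\|_F^2=o(np)$. The Hoffman--Wielandt inequality $\sum_k\{s_k(R)-s_k(X)\}^2\le\|R-X\|_F^2$ shows that $\rho_n$ has the same LSD as $X^\top X/n$. The same argument with $\Lambda=0$ applies to $Z^\top Z$.

For the norm, recall that the ranks of a uniform sample are independent of its order statistics, and that the $k$-th order statistic has mean $k/(n+1)$. Hence $\E(X\mid R^0)=b_nR^0$ with $b_n=\sqrt{(n-1)/(n+1)}$. For $t>1+\sqrt c$, Jensen's inequality gives
\[
\E(b_n\|Z\|-t)_+\le\E(\|X\|/\sqrt n-t)_+\le\sqrt{3p}\;\Prob(\|X\|>t\sqrt n).
\]
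The right side is summable by (F1), so $\limsup\|Z\|\le t$ almost surely.
\end{proof}

The next proof uses the reduction to a $2K\times2K$ matrix from \citet{BGN}. The symmetries of $R^0$ allow us to take $V$ deterministic.

\begin{lemma}[Additive perturbation]\label{lem:bbp}
Let $\gamma<\infty$ and $\theta_j=\lambda_j(VV^\top)$. For every fixed $j$, almost surely $s_j(Z+UV^\top)^2-\varphi(1+\theta_j)\to0$.
\end{lemma}

\begin{proof}
We may assume that the factors are bounded. To see this, form $U_T$ from the truncated factors $f_i\ind\{|f_i|\le T\}$, rescaled so that its rows again have covariance $I_K/n$. The rows are still centered. By the strong law, $\lim_{T\to\infty}\limsup_n\|U-U_T\|_F=0$ almost surely. Singular values move by at most $\|U-U_T\|\|V\|$, and the claimed limit does not involve $T$. So from now on all entries of $U$ and $V$ are bounded by $C/\sqrt n$.

Write $s_j=s_j(Z+UV^\top)$. By interlacing, $s_j\ge s_{j+K}(Z)$, and $s_j\le\|Z\|$ if $j>K$. Lemma \ref{lem:bulk} therefore gives $\liminf s_j^2\ge\lambda_+$ and settles the case $j>K$. Let $j\le K$.

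\emph{Step 1: reduction to a small matrix.} Fix $s>s_0>1+\sqrt c$ and put
\[
Q=\begin{pmatrix}U&0\\0&V\end{pmatrix},\quad
J=\begin{pmatrix}0&I_K\\I_K&0\end{pmatrix},\quad
G=\begin{pmatrix}sI_n&-Z\\-Z^\top&sI_p\end{pmatrix}^{-1}.
\]
We set $G=0$ if $\|Z\|>s_0$, which almost surely happens only finitely often. Otherwise $G$ is positive definite with norm at most $1/(s-s_0)$, and $s_j>s$ if and only if $G^{-1}-QJQ^\top$ has at least $j$ negative eigenvalues. Conjugate by $G^{1/2}$, and note that $G^{1/2}QJQ^\top G^{1/2}$ and $JQ^\top GQ$ have the same nonzero eigenvalues. This gives
\begin{equation}\label{eq:count}
s_j>s\iff\lambda_j(JQ^\top GQ)>1 .
\end{equation}

\emph{Step 2: the limit of the small matrix.} The diagonal blocks of $G$ are $G_1=s(s^2-ZZ^\top)^{-1}$ and $G_2=s(s^2-Z^\top Z)^{-1}$. By Lemma \ref{lem:bulk}, almost surely
\[
p^{-1}\tr G_2\to t_2:=-s\,m(s^2),\qquad n^{-1}\tr G_1\to t_1:=ct_2+(1-c)/s .
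\]
Fix $a,b\in\R^K$, and let $v=Vb$ and $q=(Ua,v)\in\R^{n+p}$. We claim that
\begin{equation}\label{eq:iso}
q^\top Gq-|a|^2n^{-1}\tr G_1-|v|^2p^{-1}\tr G_2
\end{equation}
exceeds any fixed $t\in(0,1]$ in absolute value with exponentially small probability.

The columns of $Z$ are i.i.d.\ and symmetric, and $Z$ is independent of $U$. So the law of \eqref{eq:iso} is unchanged if we replace $v$ by $(\epsilon_kv_{\pi(k)})_{k\le p}$, with independent uniform signs $\epsilon_k$ and an independent uniform permutation $\pi$. Given $Z$ and $\pi$, fact (F3) concentrates $q^\top Gq$ around
\[
|a|^2n^{-1}\tr G_1+\sum_kv_{\pi(k)}^2(G_2)_{kk}.
\]
Given $Z$, the last sum has mean $|v|^2p^{-1}\tr G_2$, and a transposition changes it by at most $C/n$. Revealing $\pi(1),\dots,\pi(p)$ in turn thus gives a martingale with increments bounded by $C/n$, and Azuma's inequality proves the claim. By Borel--Cantelli and polarization, almost surely
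\[
Q^\top GQ-\diag(t_1I_K,\ t_2V^\top V)\to0 .
\]

\emph{Step 3: conclusion.} The matrix $J\diag(t_1I_K,t_2V^\top V)$ is bounded and has eigenvalues $\pm\sqrt{t_1t_2\theta_k}$, $k\in[K]$. Hence $\lambda_j(JQ^\top GQ)-\sqrt{t_1t_2\theta_j}\to0$, almost surely for all rational $s>1+\sqrt c$ at once. With $x=s^2$, the formula in (F1) gives
\[
t_1t_2=cx\,m(x)^2-(1-c)m(x)=\frac{x-1-c-\sqrt{(x-1-c)^2-4c}}{2c}.
\]
On $(\lambda_+,\infty)$ this decreases strictly from $1/\sqrt c$ to $0$. If $\theta>\sqrt c$, it equals $1/\theta$ at $x=1+c+\theta+c/\theta=\psi(1+\theta)$. So for every $\theta\ge0$, the number $t_1t_2\theta-1$ has the sign of $\varphi(1+\theta)-s^2$.

Take any subsequence along which the bounded sequence $\theta_j$ has a limit $\theta$. By \eqref{eq:count}, eventually $s_j>s$ if $s^2<\varphi(1+\theta)$, and eventually $s_j\le s$ if $s^2>\varphi(1+\theta)$. Together with $\liminf s_j^2\ge\lambda_+$, this gives $s_j^2\to\varphi(1+\theta)$ along the subsequence. The lemma follows because $\varphi$ is continuous.
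\end{proof}

\subsection{Proof of Theorem \ref{thm:main} for bounded spikes}

For any $\gamma$, the matrix $S$ is positive semidefinite with trace $o(p)$, so Lemma \ref{lem:linear} gives $H=\delta_1$. The LSD of $\rho_n$ was found in Lemma \ref{lem:bulk}.

Let $\gamma<\infty$. By Lemmas \ref{lem:coupling} and \ref{lem:linear}, almost surely
\[
\|R/\sqrt n-(Z+UV^\top)\|\to0,\qquad\|\Sigma_\rho-(I_p+VV^\top)\|\to0 .
\]
Weyl's inequality gives $\sqrt{\lambda_j(\rho_n)}=s_j(Z+UV^\top)+o(1)$ and $\alpha_j=1+\theta_j+o(1)$. By \eqref{eq:L}, $\gamma/L^2\le\theta_j\le\gamma L^2$ for $j\in[K]$. Lemma \ref{lem:bbp} now yields $\lambda_j(\rho_n)-\varphi(\alpha_j)\to0$, and hence \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:main} for diverging spikes}

Let $\gamma=\infty$. Lemmas \ref{lem:coupling} and \ref{lem:bulk} give $\|R-M\|=O(\sqrt n)$. With Lemma \ref{lem:linear}, this shows that almost surely
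\begin{equation}\label{eq:div}
\sqrt{\lambda_j(\rho_n)}=\sqrt{\lambda_j(M^\top M/n)}+O(1),\qquad\alpha_j=\lambda_j(S)+O(1).
\end{equation}
What remains is a law of large numbers for the factors alone. Its scale is $\tau_n=n\,\E g(|f|/\sqrt n)^2$. By \eqref{eq:concave} and monotone convergence, $\tau_n$ increases to $\kappa^2\E|f|^2=\infty$.

\begin{lemma}\label{lem:div}
If $\gamma=\infty$, then {\rm(i)} $\lambda_K(S)\ge\tau_n/C$, and {\rm(ii)} almost surely $\|M^\top M/n-S\|=o(\tau_n)$.
\end{lemma}

By this lemma and \eqref{eq:div}, $\alpha_j\to\infty$ and $\lambda_j(\rho_n)/\alpha_j\to1$ almost surely for $j\in[K]$. Since $\varphi(\alpha)/\alpha\to1$ as $\alpha\to\infty$, the theorem follows.

For part (ii) we quote a maximal inequality from \citet{VW}.
\begin{description}
\item[(F4)] Let $\mathcal F$ be a countable class of functions bounded in absolute value by an envelope $W$. Suppose that for every finitely supported probability measure $\nu$ and every $\eps\in(0,1)$, the class is covered by $(C_0/\eps)^{C_0}$ balls of radius $\eps\|W\|_{L^2(\nu)}$ in $L^2(\nu)$. Then, for i.i.d.\ $\xi_i$,
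\[
\E\sup_{k\in\mathcal F}\Big|\frac1N\sum_{i=1}^Nk(\xi_i)-\E k(\xi_1)\Big|^2\le\frac CN\,\E W(\xi_1)^2,
\]
where $C$ depends only on $C_0$ (their Theorem 2.14.1). The covering condition holds, with any envelope, when a fixed monotone function is composed with members of a finite-dimensional space of functions. In that case $C_0$ depends only on the dimension (their Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7).
\end{description}
The covering condition passes to products of two classes, with the product envelope: cover each class with respect to $\nu$ weighted by the square of the other envelope.

\begin{proof}[Proof of Lemma \ref{lem:div}]
(i) Let $q=g(|f|/\sqrt n)f/|f|$, so that $\E|q|^2=\tau_n/n$. Consider $j$ with $b=|\beta_j|>0$, and put $\xi=\beta_j^\top f/b$. Then $h_j(f)$ is a function of $\xi$ with the same sign as $\xi$, and
\[
|h_j(f)|=\Prob\big(|e-e'-b\xi'|\le b|\xi|\ \big|\ f\big)\ge\Prob\big(|\xi'|\le|\xi|/2\ \big|\ f\big)\,g(b|\xi|/2).
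\]
If $|f|\ge1$ and $|\xi|\ge|f|/\sqrt K$, the right side is at least $b\sqrt n\,g(|f|/\sqrt n)/C$, by \eqref{eq:concave} and $b\sqrt n\le L$. The event $|\xi|\ge|f|/\sqrt K$ is independent of $|f|$ and has probability at least $1/K$. By spherical symmetry $\E\,h_j(f)q=\mu_j\beta_j$, where
\[
\mu_j=\frac1b\,\E\Big[|h_j(f)|\,g\Big(\frac{|f|}{\sqrt n}\Big)\frac{|\xi|}{|f|}\Big]
\ge\frac{\sqrt n}C\,\E\Big[g\Big(\frac{|f|}{\sqrt n}\Big)^2\ind\{|f|\ge1\}\Big]\ge\frac{\tau_n}{C\sqrt n}.
\]
The last step holds because increasing functions of $|f|$ are positively correlated. For a unit vector $v\in\R^K$ and $u=\Lambda v$, we obtain
\[
\frac{\tau_n|u|^2}{C\sqrt n}\le\sum_{j:\,\beta_j\ne0}\mu_ju_j^2=\E\big[(u^\top h(f))(v^\top q)\big]\le(u^\top Su)^{1/2}(\tau_n/n)^{1/2}.
\]
Since $|u|\ge1/L$, it follows that $u^\top Su\ge\tau_n|u|^2/C$ on the $K$-dimensional range of $\Lambda$.

(ii) For $a,b\in\R^K$, let $\mathcal U_n(a,b)$ be the average of $g(a^\top(f_i-f_\ell))\,g(b^\top(f_i-f_k))$ over distinct $i,\ell,k\in[n]$. Put
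\[
\Delta_{N,n}=\sup_{|a|,|b|\le L/\sqrt N}|\mathcal U_n(a,b)-\E\,\mathcal U_n(a,b)|.
\]
By continuity, the supremum may be taken over a countable set. Triples with a repeated index contribute $O(1/n)$ to each entry of $M^\top M/n$. So its $(j,j')$ entry is $3\,\mathcal U_n(\beta_j,\beta_{j'})+O(1/n)$, while $S_{jj'}=3\,\E\,\mathcal U_n(\beta_j,\beta_{j'})$. Thus
\[
\|M^\top M/n-S\|\le CN\Delta_{N,n}+C\qquad(N\le n<4N).
\]
It suffices to prove that almost surely $\sup_{n\ge N}\Delta_{N,n}=o(\tau_N/N)$ along $N=4,4^2,\dots$

The statistic $\mathcal U_N$ is an average, over permutations of $[N]$, of means over $\lfloor N/3\rfloor$ disjoint triples. We apply convexity and (F4), with envelope $g(L|f_1-f_2|/\sqrt N)\,g(L|f_1-f_3|/\sqrt N)$. In view of \eqref{eq:concave}, this gives
\begin{equation}\label{eq:max}
\E\Delta_{N,N}^2\le CN^{-1}\,\E g(|f|/\sqrt N)^4 .
\end{equation}

Next we bound this fourth moment by an increment of $\tau$. The ratio $\{2g_0(t/2)-g_0(t)\}/g_0(t)^3$ is continuous and positive on $(0,\infty)$, with limits $\pi/16$ at zero and $1$ at infinity. So it is at least some $c_0>0$. By \eqref{eq:g} and Jensen's inequality, $2g(t/2)-g(t)\ge c_0g(t)^3$ for $t\ge0$, whence $4g(t/2)^2-g(t)^2\ge c_0g(t)^4$. Taking $t=|f|/\sqrt N$, we find
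\begin{equation}\label{eq:incr}
c_0N\,\E g(|f|/\sqrt N)^4\le\tau_{4N}-\tau_N .
\end{equation}

Finally, $\mathcal U_n(a,b)$ is the conditional expectation of one of its terms given the $\sigma$-field of events symmetric in $f_1,\dots,f_n$. Hence $(\Delta_{N,n})_{n\ge N}$ is a reverse submartingale. Doob's inequality, \eqref{eq:max}, \eqref{eq:incr} and $\tau_{4N}\le4\tau_N$ give
\[
\Prob\Big(\sup_{n\ge N}\Delta_{N,n}>\frac{\eps\tau_N}N\Big)\le\frac{C(\tau_{4N}-\tau_N)}{\eps^2\tau_N^2}\le\frac{4C}{\eps^2}\Big(\frac1{\tau_N}-\frac1{\tau_{4N}}\Big).
\]
The sum over powers of $4$ telescopes, and Borel--Cantelli completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:est}}

(a) Here $\gamma=\infty$, so $K_0=1$ for large $n$. Also
\[
g(t)=\frac2\pi\arctan\frac t2,\qquad h_j(x)=\frac2\pi\arctan\frac{\beta_jx}{2+\beta_j}.
\]
The matrix $S$ consists of four constant $n\times n$ blocks. Let $b_1=3/5$ and $b_2=4/5$. Substituting $f=\sqrt n\,t$ and using dominated convergence, we see that $\sqrt n$ times the entry in block $(k,\ell)$ tends to
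\[
\Gamma_{k\ell}=\frac3\pi\int_\R g(b_kt)\,g(b_\ell t)\,t^{-2}\,dt .
\]
The functions $g(b_1t)$ and $g(b_2t)$ differ and both tend to $1$ at $+\infty$, so they are linearly independent. Since also $\Gamma_{12}>0$, the eigenvalues of $\Gamma$ satisfy $\nu_1>\nu_2>0$.

By Lemma \ref{lem:div}, $\|M^\top M/n-S\|=o(\lambda_1(S))=o(\sqrt n)$. So \eqref{eq:div} gives $\lambda_j(\rho_n)/\sqrt n\to\nu_j$ for $j=1,2$. It also gives $\lambda_3(\rho_n)=O(1)$, because $M$ has at most two distinct columns. Thus $\widehat m_1(0)$ and $\widehat m_2(0)$ are of exact order $1/n$, whereas $\widehat m_3(0)\ge\lambda_3(\rho_n)^{-2}$ is bounded below. The ratio at $j=1$ stays bounded and the ratio at $j=2$ diverges.

(b) By Theorem \ref{thm:main}, $\lambda_j(\rho_n)\to x_j$ almost surely, where $x_j>\lambda_+$ for $j\le K_0$ and $x_j=\lambda_+$ otherwise. For $\eta>0$ it follows that
\[
\widehat m_j(\eta)\to I_j(\eta):=\int\frac{dF_c(t)}{(x_j-t)^2+\eta}.
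\]
As $\eta\downarrow0$, $I_j(\eta)$ has a finite positive limit for $j\le K_0$. It diverges for $j>K_0$, because the density of $F_c$ vanishes like a square root at $\lambda_+$. So $I_{j+1}(\eta)/I_j(\eta)$ stays bounded for $j<K_0$, diverges for $j=K_0$, and equals $1$ for $j>K_0$. For small $\eta$ its unique maximizer is $K_0$.

(c) Now $x_1>\dots>x_{K_0+1}$, so almost surely $\widehat m_j(0)$ is eventually bounded above and away from zero for $j\le K_0$. Also $\liminf\widehat m_{K_0+1}(0)\ge\sup_{\eta>0}I_{K_0+1}(\eta)=\infty$. Hence the ratios at $j<K_0$ are bounded and the ratio at $K_0$ diverges. Both claims follow. \qed

\begin{thebibliography}{99}
\small

\bibitem[Bai and Silverstein(2010)]{BS}
Bai, Z. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.

\bibitem[Bai and Yao(2012)]{BY}
Bai, Z. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. \emph{J. Multivariate Anal.}, 106:167--177.

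\bibitem[Bai and Zhou(2008)]{BZ}
Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica}, 18:425--442.

\bibitem[Baik et~al.(2005)]{BBP}
Baik, J., Ben Arous, G., and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 33:1643--1697.

\bibitem[Baik and Silverstein(2006)]{BaS}
Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.}, 97:1382--1408.

\bibitem[Bao(2019)]{Bao}
Bao, Z. (2019). Tracy--Widom limit for Spearman's rho. Preprint.

\bibitem[Benaych-Georges and Nadakuditi(2012)]{BGN}
Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.}, 111:120--135.

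\bibitem[Bouchaud et~al.(2026)]{Bou}
Bouchaud, J.-P., Bousseyroux, P., Espana, T., and Smerlak, M. (2026). Spectra of high-dimensional Spearman correlation matrices under scale-mixture dependence. arXiv:2607.25486.

\bibitem[Feldman(2023)]{Fel}
Feldman, M. J. (2023). Spectral properties of elementwise-transformed spiked matrices. arXiv:2311.02040.

\bibitem[Guionnet et~al.(2023)]{Gui}
Guionnet, A., Ko, J., Krzakala, F., Mergny, P., and Zdeborov\'a, L. (2023). Spectral phase transitions in non-linear Wigner spiked models. arXiv:2310.14055.

\bibitem[Han and Liu(2017)]{HL}
Han, F. and Liu, H. (2017). Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. \emph{Bernoulli}, 23:23--57.

\bibitem[Hoeffding(1963)]{Hoe}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30.

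\bibitem[Ma et~al.(2026)]{MFM}
Ma, R., Fan, Z., and Misiakiewicz, T. (2026). Tracy--Widom--Airy statistics at each spectral edge for sample covariance matrices with non-linear data. arXiv:2612.21535.

\bibitem[Massart(1990)]{Mas}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283.

\bibitem[Qiu et~al.(2025)]{QLY}
Qiu, J., Li, Z., and Yao, J. (2025). Robust estimation for number of factors in high dimensional factor modeling via Spearman correlation matrix. \emph{J. Amer. Statist. Assoc.}, 120:1139--1151. Statement numbers refer to arXiv:2309.00870.

\bibitem[Rudelson and Vershynin(2013)]{RV}
Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18(82):1--9.

\bibitem[van der Vaart and Wellner(1996)]{VW}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

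\bibitem[Wegkamp and Zhao(2016)]{WZ}
Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. \emph{Bernoulli}, 22:1184--1226.

\bibitem[Wu and Wang(2022)]{WW}
Wu, Z. and Wang, C. (2022). Limiting spectral distribution of large dimensional Spearman's rank correlation matrices. \emph{J. Multivariate Anal.}, 191:105011.

\end{thebibliography}
\end{document}
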